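# An Entropy Law for the General Class Cover Problem in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The general class cover problem asks for the fewest balls, of any centers and radii, that cover one class of points and avoid another. Let $N$ points be independent and uniform on the $d$-dimensional sphere, with a proportion $p$, bounded away from 0 and 1, in the covered class. We prove that whenever $d\to\infty$ and $N/d\to\infty$, the optimum is asymptotic in probability to $2NH(p)/(d\log L)$, where $H$ is the binary entropy and $L=\min\{d,\log(N/d)\}$. For arbitrary class densities on $\mathbb R^d$, with $d$ and the class ratio fixed, we prove a strong law of large numbers. Its limit, multiplied by $\frac12 d\log d$, approaches the conditional entropy of the class label as $d\to\infty$, uniformly in the densities. The proof hides random balls in the labels one at a time and then corrects them using a Kolmogorov width bound.

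**Keywords** - class cover problem, high-dimensional data, conditional entropy, polyhedral separation, storage capacity, complete convergence, strong law of large numbers

## 1 Introduction

Let $X$ and $Y$ be disjoint finite subsets of a Euclidean space, called the *target* and *non-target* classes. An open ball is *pure* if it contains no point of $Y$. The general class cover problem (CCP) asks for

$$\Lambda(X,Y)=\min\{K: X\subset B_1\cup\dots\cup B_K\text{ for some pure balls }B_1,\dots,B_K\}.$$

In the *constrained* CCP every center must belong to $X$. Its optimum $\Gamma(X,Y)$ is the domination number of the class cover catch digraph. When $X$ and $Y$ are independent random samples of sizes $n$ and $m$, we write $\Lambda_{n,m}$ and $\Gamma_{n,m}$.

A cover is both a classifier and a compressed description of the training labels. It is natural to ask how much compression is possible for high-dimensional data, and what feature of the two distributions the size of the cover measures. We answer these questions for the general CCP, the first for uniform data on a sphere and the second for arbitrary densities in the large-sample limit. In both cases the answer is the entropy of the labels, divided by an explicit amount of information per ball.

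The CCP goes back to Cannon and Cowen [CC00], and its probability theory has concentrated on the constrained version. For uniform data on an interval, Priebe, DeVinney and Marchette [PDM01] obtained the law of $\Gamma_{n,m}$. DeVinney and Wierman [DW02] proved a strong law with an explicit limit and singled out high-dimensional data as a direction for further work. A central limit theorem on the line appears in [XW09]. Ceyhan, Wierman and Xiang [CWX21] proved laws of large numbers in two and more dimensions by subadditivity, which does not evaluate the limit.

On a sphere, the general CCP is the problem of separating two classes by a polyhedron with few facets. Cover [Cov65] determined when one halfspace suffices for random labels, and Griniasty and Grossman [GG92] studied two halfspaces by the replica method. For specially placed points in dimension $d\ge4$, unions of $K$ halfspaces shatter sets of size of order $dK\log K$ [CMK19]. The closest antecedent of our constant is a nonrigorous prediction of Rubin, Monasson and Sompolinsky [RMS10]. They found a capacity of $\frac12\log_2\log K$ labels per weight for a different model, in which one weight vector is applied to $K$ effectively independent inputs. We know of no earlier sharp asymptotics for $\Lambda_{n,m}$ in high dimensions.

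## 2 High Dimensional CCP

Let $\sigma$ be the uniform probability measure on the unit sphere $S^d\subset\mathbb R^{d+1}$. A *cap* is the intersection of $S^d$ with an open halfspace. Open balls meet $S^d$ in the same sets, so for data on $S^d$ we may cover by caps. A *random cap* has a prescribed radius and a uniform center. Logarithms are natural, and we put

$$N=n+m,\qquad L=\min\{d,\log(N/d)\},\qquad H(x)=-x\log x-(1-x)\log(1-x).$$

Thus $d\ge L$ and $N\ge de^L$. For a proportion $p$ we write $q=1-p$.

For laws $P,P'$ on $\{0,1\}^N$, let $W(P,P')$ be the least expected Hamming distance over all couplings. This is a jointly convex metric. We write $\mathrm{KL}$ for relative entropy. Lemma 1 collects three known results.

**Lemma 1.** *Let $Z_1,Z_2,\dots$ be independent with law $\sigma$.*

*(i) ([Mil71]; see also [BO22].) Choose by a fair coin one of the two caps bounded by the hyperplane through $Z_1,\dots,Z_{d+1}$. Its angular radius has density proportional to $\sin^{d^2-1}r$ on $(0,\pi)$.*

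*(ii) ([Ver12, Theorem 5.65].) There is an absolute constant $c>0$ such that, if $1\le s\le N$ and $s\log(eN/s)\le cd$, then with probability at least $1-2e^{-cd}$,*
$$\tfrac12\|u\|_2\le\Big\|\sum_{i=1}^N u_iZ_i\Big\|_2\le2\|u\|_2$$
*for every $u\in\mathbb R^N$ with at most $s$ nonzero coordinates.*

*(iii) ([Mar86].) If $\nu$ is a product law on $\{0,1\}^N$, then $W(P,\nu)\le\sqrt{N\,\mathrm{KL}(P\|\nu)/2}$ for every $P$.*

## 3 Main Results

**Theorem 1.** *For every $\beta\in(0,\frac12]$ there is a constant $C$ with the following property. Let both samples be uniform on $S^d$, let $p=n/N\in[\beta,1-\beta]$, and let $L\ge C$. Then, with probability at least $1-L^{-1/2}$,*

$$\left|\frac{d\log L}{2}\cdot\frac{\Lambda_{n,m}}{N}-H(p)\right|\le C\,\frac{\log\log L}{\log L}.$$

Only $d$ and $N/d$ need to be large. The sample size may be a large multiple of $d$, polynomial in $d$, exponential, or larger still.

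**Theorem 2.** *Fix $d\ge1$ and $a\in(0,\infty)$, and put $p=a/(1+a)$. Let the target and non-target samples have any densities $f$ and $g$ on $\mathbb R^d$. There is a constant $\lambda=\lambda(d,a,f,g)$ such that*

$$\lim_{m\to\infty}\frac{\Lambda_{\lfloor am\rfloor,m}}{\lfloor am\rfloor+m}=\lambda\quad a.s.,$$

*and the convergence is complete. Moreover, there are numbers $\varepsilon_d\to0$, independent of $a,f,g$, such that*

$$\left|\frac{d\log d}{2}\,\lambda-h\right|\le\varepsilon_d,\qquad h=\int_{\mathbb R^d}(pf+qg)\,H\!\left(\frac{pf}{pf+qg}\right)dz.$$

The number $h$ is the conditional entropy of the label given the observation. Concavity of $H$ gives $2R^*\log2\le h\le H(R^*)$, where $R^*$ is the Bayes error. For large $d$, the limiting cover size therefore bounds $R^*$ from both sides.

For uniform data on $[0,1]^d$ and fixed $a$, the limiting number of balls per non-target point is

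$$(2+o(1))\,\frac{(1+a)\log(1+a)-a\log a}{d\log d}\qquad(d\to\infty).$$

This is a high-dimensional counterpart, for the general CCP, of the formula in [DW02].

Theorem 1 also determines a storage capacity. Let $d,K\to\infty$ in any manner, and label $\lfloor\alpha Kd\log_2\min\{d,\log K\}\rfloor$ uniform points of $S^d$ by fair coins. Then $\Lambda/K\to2\alpha$ in probability. Hence the probability that a union of $K$ halfspaces realizes the labels tends to 1 for $0<\alpha<\frac12$ and to 0 for $\alpha>\frac12$.

Finally, the theorem measures the cost of centering balls at data points. In its setting, let $s_i$ count the targets in the largest pure ball centered at the $i$th target. Exchangeability gives $\mathbb P[s_i>k]\le p^k$, and the Cauchy–Schwarz inequality gives $n^2\le\Gamma_{n,m}\sum_i s_i^2$. By Jensen's inequality, $\mathbb E\Gamma_{n,m}$ is of order $n$ in every dimension. The constraint thus costs a factor of order $d\log L$.

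## 4 Sketch of Proof

The relevant caps hold about $d$ sample points, up to factors of $\log L$. Two of them are almost disjoint unless the distance between their centers is at most about $L^{-1/2}$ times their radius. Each cap therefore has about $L^{d/2}$ essentially different neighbors, and choosing one conveys $\frac d2\log L$ units of information. The same scale drives the heuristic in [RMS10].

For the lower bound we count the subsets of the sample that caps cut out, by a calculation like the facet count in [BO22]. Too few caps cannot produce most of the $\binom Nn$ possible target sets.

For the upper bound we begin with independent labels. We label all points in one random cap as targets, and slightly lower the target probability elsewhere. If the cap is small enough, the new labeling can be coupled to the old one so that they differ in far fewer points than the cap contains. This is a form of soft covering, as in Wyner [Wyn75], and we prove it by a truncated second moment. Repeating the step shows that the targets nearly coincide with the points in a union of random caps. The number of steps is bounded by an integral that evaluates to the entropy.

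These caps may still contain non-target points. A width bound of Kashin, Garnaev and Gluskin lets us tilt most of the caps to expel them. The same bound covers the remaining targets with a negligible number of extra caps.

Section 5 proves Theorem 1. Section 6 deduces Theorem 2 by localization and stereographic projection.

## 5 Proof

Throughout this section $L$ is sufficiently large in terms of $\beta$. The positive constants $c,C$ depend only on $\beta$. The symbol $\delta$ denotes a nonnegative quantity, depending only on $L$ and $\beta$, that is $O(L^{-A})$ for every fixed $A$. All three may change from one occurrence to the next. In particular, $\sqrt\delta$ and $L^{10}\delta$ may again be written $\delta$.

### 5.1 Caps and Their Intersections

A cap of angular radius $r$ has measure $\mu(r)=c_d\int_0^r\sin^{d-1}t\,dt$, where $c\sqrt d\le c_d\le C\sqrt d$. For $0<r\le\pi/2$, the substitution $\sin t=u^{1/d}\sin r$ gives

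$$\frac{\mu(r)}{\sin^dr}=\frac{c_d}{d}\int_0^1(1-u^{2/d}\sin^2r)^{-1/2}\,du.$$

This ratio increases with $r$ and equals $\frac12$ at $\pi/2$. Since $\int_0^1(1-u^{2/d}\sin^2r)\,du\le\cos^2r+2/d$, Jensen's inequality bounds it from below. We obtain

$$\frac{c\sin^dr}{1+\sqrt d\cos r}\le\mu(r)\le\sin^dr\le e^{-d\cos^2r/2}.\tag{1}$$

Call $r$, and its measure $\mu=\mu(r)$, *admissible* if $d/(NL)\le\mu\le dL/N$. In that case

$$N\mu\ge1,\qquad\mu\le Le^{-L},\qquad d\cos^2r\ge L/5,\qquad\sin^dr\le C\mu\sqrt d\cos r.\tag{2}$$

The third inequality is clear if $\cos^2r\ge\frac12$. Otherwise $\sin^dr\ge e^{-d\cos^2r}$, so (1) gives $\mu\ge ce^{-2d\cos^2r}$, and the third inequality follows from the second. The fourth then follows from (1).

Let $\phi(\theta)$ be the measure of the intersection of two caps of radius $r$ whose centers form an angle $\theta$. Call the caps *near* if $\theta<\theta_0$ and *far* otherwise, where

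$$\theta_0=\frac{\log L}{\sqrt L}\sin r.$$

Also put $\omega=(\log L/\sqrt L)^d$ and $J=\lceil d/L^2\rceil$. Note that $\omega\le\delta$.

**Lemma 2.** *Let $r$ be admissible.*

*(i) We have $\mu(\theta_0)\le\omega\mu$, and $\phi(\theta)\le\delta\mu$ for all $\theta\ge\theta_0$.*

*(ii) If $\theta$ is the angle between two independent uniform points, then for all integers $1\le l\le J$,*
$$\mathbb E(\phi(\theta)-\mu^2)^{2l}\le(\delta\mu^3l/d)^l.$$

**Proof:** The first claim follows from the monotonicity of $\mu(r)/\sin^dr$.

Project a uniform point onto the plane spanned by the two centers. Its polar angle is uniform, and independently its length exceeds $x$ with probability $(1-x^2)_+^{(d-1)/2}$. Integrating over the angle gives

$$\phi(\theta)=\frac1\pi\int_{\theta/2}^{\pi/2}\Big(1-\frac{\cos^2r}{\cos^2t}\Big)_+^{\frac{d-1}2}dt=\frac{\sin^{d-1}r}{\pi}\int_{\theta/2}^{\pi/2}\Big(1-\frac{\tan^2t}{\tan^2r}\Big)_+^{\frac{d-1}2}dt.\tag{3}$$

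The last integrand is at most $\exp(-(d-1)t^2/(2\tan^2r))$. For $\theta\ge\theta_0$, a Gaussian tail bound and (2) give

$$\phi(\theta)\le\frac{C\sin^dr}{\sqrt d\cos r}\exp\Big(-\frac{(d-1)\cos^2r\,\log^2L}{8L}\Big)\le C\mu e^{-c\log^2L}.$$

This proves (i). For (ii), note that $\mathbb E\phi(\theta)=\mu^2$.

*Case 1.* Suppose $d\le L^2$. Then $J=1$, and (i) gives $\mathbb E\phi^2\le\delta\mu\,\mathbb E\phi+\omega\mu^3\le\delta\mu^3$. A factor $d\le L^2$ can be absorbed into $\delta$.

*Case 2.* Suppose $d>L^2$. Then $L=\log(N/d)$, so $\mu\ge e^{-L}/L$. By (1) we have $d\cos^2r\le4L$, and hence $\sin^{d-1}r\le C\sqrt L\,\mu$.

Define $\theta_1<\pi/2$ by $\tan^2(\theta_1/2)=\frac34$. Using (3) and $(1-\frac34x)_+\le(1+x)^{-3/4}$ with $x=\cot^2r$, we get

$$|\phi'(\theta)|\le(\sin^{d-1}r)^{7/4}\le CL\mu^{7/4}\qquad(\theta\ge\theta_1).$$

By (1), $\mathbb P[|\theta-\pi/2|>x]\le2e^{-cdx^2}$ for all $x>0$. Separating the event $\theta<\theta_1$, we find

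$$\|\phi(\theta)-\phi(\pi/2)\|_{2l}\le CL\mu^{7/4}\sqrt{l/d}+C\mu e^{-cd/l}.$$

Since $d/l\ge L^2/2$, we have $e^{-cd/l}\le C\mu\sqrt{l/d}$. Centering at the mean at most doubles the norm. Thus $\|\phi-\mu^2\|_{2l}^2\le CL^2\mu^{1/2}\cdot\mu^3l/d$, and $CL^2\mu^{1/2}\le\delta$. □

### 5.2 The Lower Bound

List the pooled sample in random order as $Z=(Z_1,\dots,Z_N)$. Given $Z$, the target set is a uniformly random $n$-subset. A *cut set* is the intersection of the sample with a cap. Every singleton is a cut set.

**Lemma 3.** *For $0<t\le1$, summing over all cut sets $A$,*
$$\mathbb E\sum_Ae^{-t|A|}\le N(C\sqrt L/t)^d.$$

**Proof:** Almost surely the points are in general position. The affine functions that are nonnegative on a cut set $A$ and nonpositive on the rest of the sample form a nonzero pointed polyhedral cone. A generator of an extreme ray vanishes at exactly $d+1$ sample points. So $A$ consists of the points strictly on one side of a hyperplane through $d+1$ sample points, together with a subset of those $d+1$ points.

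Let $V$ be the measure of the cap in Lemma 1(i). It follows that

$$\mathbb E\sum_Ae^{-t|A|}\le2^{d+2}\binom N{d+1}\mathbb E\big(1-(1-e^{-t})V\big)^{N-d-1}\le2^{d+2}N\Big(\frac{eN}d\Big)^d\,\mathbb Ee^{-tNV/4}.$$

If $d/N\le v=\mu(r)\le\frac12$, then (1) gives $d\cos^2r\le2L$ and $\sin^dr\le C\sqrt L\,v$. By Lemma 1(i), $\mathbb P[V\le v]$ is the measure of a cap of radius $r$ in $S^{d^2}$, which is at most $\sin^{d^2}r$. Consequently, for every $v\ge0$,

$$\mathbb P[V\le v]\le(C\sqrt L)^d\big(v^d+(d/N)^d\big).$$

The lemma now follows from

$$\mathbb Ee^{-tNV/4}=\int_0^\infty e^{-x}\,\mathbb P\Big[V\le\frac{4x}{tN}\Big]dx\le\Big(\frac{C\sqrt L\,d}{tN}\Big)^d.\qquad\square$$

Fix $t_0\in(0,1]$ with $1-\beta\le e^{-3t_0}$. Call a cut set *small* if it has at most $k_0=3d\log L/t_0$ points, and *large* otherwise. Let $T$ be the sum of the sizes of the large cut sets that contain only targets. A given $k$-set contains only targets with probability at most $p^k$, and $kp^k\le e^{-2t_0k}/t_0$. Lemma 3 gives

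$$\mathbb ET\le t_0^{-1}e^{-t_0k_0}N(C\sqrt L/t_0)^d\le NL^{-2d}.$$

Replace each large set in an optimal cover by singletons. With probability at least $1-L^{-d}$, this writes the target set as a union of at most $\Lambda_{n,m}+NL^{-d}$ small cut sets.

Next apply Lemma 3 with $t=1/\log L$, together with Markov's inequality. With probability at least $1-e^{-d}$, the number of small cut sets is at most $M=N(C\sqrt L\log L)^d$. This event depends only on $Z$. Put

$$b_+=\tfrac d2\log L+2d\log\log L,\qquad K_-=\Big\lfloor b_+^{-1}\log\tbinom Nn\Big\rfloor.$$

Since $\log\binom Nn\ge NH(p)-\log(N+1)$, we have $K_-\ge cN/(d\log L)$, and therefore $eM/K_-\le e^{b_+-d}$. The number of unions of at most $K_-$ small cut sets is then at most

$$(eM/K_-)^{K_-}\le e^{-d}\tbinom Nn.$$

The target set is one of them with conditional probability at most $e^{-d}$. Hence $\Lambda_{n,m}\ge K_--NL^{-d}$ with probability at least $1-\delta$. This gives the lower bound in Theorem 1.

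### 5.3 Planting One Cap at a Time

Until Section 5.5, each of the uniform points $Z_1,\dots,Z_N$ independently receives label 1 (target) with probability $p\in[\beta,1-\beta]$, and label 0 otherwise. Put

$$b=\tfrac d2\log L-2d\log\log L.$$

Starting from $p_0=p$, and writing $q_j=1-p_j$, define

$$\mu_j=\frac{b\,q_{j-1}}{Nq\log(1/p_{j-1})},\qquad q_j=\frac{q_{j-1}}{1-\mu_j}.\tag{4}$$

Stop at the first index $K$ with $p_K\le L^{-2}$. For $j\le K$ we have $cd/N\le\mu_j\le Cd\log L/N$. Thus each $\mu_j$ is admissible, $K$ is finite, and $p_K>0$. Also,

$$\sum_{j\le K}\mu_j\le\log(q_K/q)\le C.\tag{5}$$

By (4), for each $j\le K$,

$$\frac b{Nq}=\log\frac1{p_{j-1}}\Big(\frac1{q_{j-1}}-\frac1{q_j}\Big)\le\int_{p_j}^{p_{j-1}}\frac{\log(1/x)}{(1-x)^2}\,dx.$$

The integrand is the derivative of $H(x)/(1-x)$. Summing over $j$ yields

$$K\le NH(p)/b.\tag{6}$$

Let $B_1,\dots,B_K$ be independent random caps of measures $\mu_1,\dots,\mu_K$, independent of $Z$. Give label 1 to every sample point in $B_1\cup\dots\cup B_j$, and give the other points independent Bernoulli($p_j$) labels. Let $P_j$ be the law of these labels given $Z$ alone, so that the caps are averaged out. Then $P_0$ is the law of the true labels.

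**Lemma 4.** *For $1\le j\le K$, we have $\mathbb E\,W(P_{j-1},P_j)\le\delta N\mu_j$.*

**Proof:** Write $\mu=\mu_j$ and $B=B_j$. Let $R$ be the complement of $B_1\cup\dots\cup B_{j-1}$, and let $I=\{i:Z_i\in R\}$. Put $f_B=\mathbf 1_B-\mu$, and let $n_B$ count the sample points in $B$. By (2), $\mathbb En_B^2\le2(N\mu)^2$.

On $\{0,1\}^I$, let $\nu$ be the product law with all parameters equal to $p_{j-1}$. Let $\nu_B$ be the product law with parameters $p_{j-1}+q_jf_B(Z_i)$. These equal 1 inside $B$ and $p_j$ outside. By convexity of $W$, it suffices to show that $\mathbb E\,W(\nu,\mathbb E_B\nu_B)\le\delta N\mu$, where $\mathbb E_B$ averages over $B$ only.

*Step 1: Truncation.* Each point lies in $R$ with probability $q/q_{j-1}$. The expected number of sample points in $B\cap R$ is therefore

$$k=b/\log(1/p_{j-1})\ge d/5.$$

Call $B$ *good* if $B\cap R$ holds at most $(1+2/\log L)k$ sample points, and let $g_B$ be the indicator of this event. We claim that $\mathbb E(1-g_B)\le\delta$.

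Let $\phi_i$ be the intersection function for the radius of $B_i$. Two points $z,z'$ at angle $\theta$ both lie in $B_i$ with probability $\phi_i(\theta)$, so

$$\mathrm{Cov}(\mathbf 1_R(z),\mathbf 1_R(z'))=\prod_{i<j}(1-2\mu_i+\phi_i(\theta))-\prod_{i<j}(1-\mu_i)^2\le\sum_{i<j}\phi_i(\theta).$$

By Lemma 2(i), the average of $\phi_i(\theta)$ over independent uniform $z,z'\in B$ is at most $\mu_i(\delta+\omega\mu_i/\mu)\le\delta\mu_i$. By (5), the variable $\sigma(B\cap R)/\mu$ has variance at most $\delta$. Its mean is at least $q$.

Chebyshev's inequality now gives $N\sigma(B\cap R)\le(1+1/\log L)k$ with probability at least $1-\delta$. Given such $B$ and $R$, Chernoff's bound shows that $B$ fails to be good with probability at most $e^{-ck/\log^2L}\le\delta$. This proves the claim.

Define $\tilde\nu=\mathbb E_B[g_B\nu_B+(1-g_B)\nu]$. Coordinatewise coupling gives $W(\nu_B,\nu)\le n_B+N\mu$. By the Cauchy–Schwarz inequality,

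$$\mathbb E\,W(\tilde\nu,\mathbb E_B\nu_B)\le\mathbb E[(1-g_B)(n_B+N\mu)]\le\delta N\mu.\tag{7}$$

*Step 2: The second moment.* Let $B'$ be an independent copy of $B$, and put $\kappa=q_j^2/(p_{j-1}q_{j-1})\le CL^2$. Computing one coordinate at a time gives

$$\Pi(B,B'):=\int\frac{d\nu_B}{d\nu}\frac{d\nu_{B'}}{d\nu}\,d\nu=\prod_{i\in I}\big(1+\kappa f_B(Z_i)f_{B'}(Z_i)\big).$$

It follows that

$$\chi^2:=\int\Big(\frac{d\tilde\nu}{d\nu}-1\Big)^2d\nu=\mathbb E_{B,B'}\big[g_Bg_{B'}(\Pi(B,B')-1)\big].$$

We bound the contributions of near and far pairs to $\mathbb E\chi^2$ separately.

*Step 3: Near pairs.* We have $1+\kappa(1-\mu)^2=1/p_{j-1}$ and $\kappa N\mu^2\le d$. For good $B$, therefore,

$$\Pi(B,B)\le p_{j-1}^{-(1+2/\log L)k}e^{\kappa N\mu^2}\le e^{b+2d}.$$

By the Cauchy–Schwarz inequality, the same bound holds for $\Pi(B,B')$ when both caps are good. Near pairs thus contribute at most

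$$\omega\mu e^{b+2d}=\mu(e^2/\log L)^d\le\delta N\mu^2.$$

*Step 4: Far pairs.* We first remove the truncation, using

$$g_Bg_{B'}(\Pi-1)\le(\Pi-1)+(2-g_B-g_{B'})(1-\Pi)_+.$$

A factor of $\Pi$ is at least $1-\kappa\mu\ge0$ if its point lies in exactly one of the caps, and at least 1 otherwise. Hence $(1-\Pi)_+\le\kappa\mu(n_B+n_{B'})$. By Step 1 and the Cauchy–Schwarz inequality, the last term in the display has expectation at most $\delta N\mu^2$.

Now put

$$\psi_R=\int_Rf_Bf_{B'}\,d\sigma,\qquad\xi=\kappa N\psi_R.$$

Averaging over $Z$ alone gives $\mathbb E_Z\Pi=(1+\kappa\psi_R)^N\le e^\xi$. For far pairs, Lemma 2(i) gives $|\psi_R|\le\sigma(B\cap B')+3\mu^2\le\delta\mu$, so $|\xi|\le\delta d\le J$. In this range,

$$e^\xi-1\le\xi+2(\cosh\xi-1)\le\xi+4\sum_{l=1}^J\frac{\xi^{2l}}{(2l)!},\tag{8}$$

because after the $J$th term, each term of the series is at most a quarter of its predecessor.

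Since $\mathbb E_Bf_B(z)=0$ for every $z$, we have $\mathbb E\xi=0$. Also $\psi_R\ge-2\mu^2$. Thus

$$\mathbb E[\xi;\text{far}]=-\mathbb E[\xi;\text{near}]\le2\kappa N\mu^2\cdot\omega\mu\le\delta N\mu^2.$$

For the even moments, fix $R$ and write

$$\mathbb E_{B,B'}\psi_R^{2l}=\int_{R^{2l}}\Big(\mathbb E_B\prod_{i=1}^{2l}f_B(z_i)\Big)^2d\sigma^{\otimes2l}.$$

The integrand is nonnegative, so replacing $R$ by $S^d$ can only increase this moment. Since $\psi_{S^d}=\sigma(B\cap B')-\mu^2$, Lemma 2(ii) applies. Using $(2l)!\ge l!\,l^l$, we see that the sum in (8) has expectation at most $e^x-1$, where

$$x=\kappa^2N^2\delta\mu^3/d\le\delta N\mu^2.$$

*Step 5: Conclusion.* Steps 3 and 4 give

$$1+\mathbb E\chi^2\le1+4(e^x-1)+\delta N\mu^2\le e^{4x+\delta N\mu^2}.$$

By Jensen's inequality, $\mathbb E\,\mathrm{KL}(\tilde\nu\|\nu)\le\log(1+\mathbb E\chi^2)\le\delta N\mu^2$. Lemma 1(iii) then gives $\mathbb E\,W(\tilde\nu,\nu)\le\delta N\mu$. Together with (7), this proves the lemma. □

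The triangle inequality and (5) give $\mathbb E\,W(P_0,P_K)\le\delta N$. Given $Z$, couple the true labels $\ell$ optimally with labels $\tilde\ell$ of law $P_K$. Then draw $B_1,\dots,B_K$ from their conditional law given $(Z,\tilde\ell)$. The joint law of $Z$, $\tilde\ell$ and the caps is unchanged, and

$$\mathbb E\,\#\{i:\ell_i\ne\tilde\ell_i\}\le\delta N.\tag{9}$$

### 5.4 Correcting the Caps

The next lemma is the bound of Kashin [Kas77] and Garnaev and Gluskin [GG84] in the form we need. We include its standard derivation from Lemma 1(ii).

**Lemma 5.** *With probability at least $1-\delta$, for every $y\in\mathbb R^N$ there is $v\in\mathbb R^{d+1}$ with*
$$\max_i|\langle v,Z_i\rangle-y_i|\le C\sqrt{L/d}\,\|y\|_2.$$

**Proof:** Let $s=\lfloor c_0d/L\rfloor$ for a small absolute constant $c_0<1$. If $s=0$, take $v=0$. Otherwise $L=\log(N/d)$ and $s\log(eN/s)\le2c_0d$, so Lemma 1(ii) applies.

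Suppose $\sum_iu_iZ_i=0$. Split $u$ into blocks $u^0,u^1,\dots$ of $s$ coordinates, in decreasing order of magnitude. Then

$$\sum_{l\ge1}\|u^l\|_2\le\frac{\|u\|_1}{\sqrt s},\qquad\|u^0\|_2\le4\sum_{l\ge1}\|u^l\|_2,$$

where the second inequality uses Lemma 1(ii). Hence $\|u\|_2\le5\|u\|_1/\sqrt s$. By linear programming duality, the least achievable error is the maximum of $\langle y,u\rangle$ over such $u$ with $\|u\|_1\le1$. This is at most $5\|y\|_2/\sqrt s$. □

Let $B_j$ have center $w_j$ and radius $r_j$. Define an affine function that is positive on the sphere exactly in $B_j$, and the corresponding depth of $Z_i$:

$$A_j(z)=\frac{(d-2)\cos r_j}{\sin^2r_j}\big(\langle w_j,z\rangle-\cos r_j\big),\qquad D_{ij}=A_j(Z_i)_+.$$

Given $Z_i$, the variables $\langle w_j,Z_i\rangle$ are independent, with density $c_d(1-t^2)^{(d-2)/2}$. Bound the logarithm of this density by its tangent at $\cos r_j$, and use (2). This shows that

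$$D_{ij}\text{ has density at most }C\mu_je^{-u}\text{ at each }u>0.\tag{10}$$

By (5) and (10), $T_i=\sum_jD_{ij}^2$ satisfies $\mathbb ET_i^2\le C$.

Put $S_j=\sum_{i:\ell_i=0}D_{ij}^2$. If $\ell_i=0$ and $T_i>0$, then $\ell_i\ne\tilde\ell_i$. By (9) and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_jS_j\le\mathbb E\sum_iT_i\mathbf 1[\ell_i\ne\tilde\ell_i]\le\delta N.$$

Call $B_j$ *spoiled* if $S_j>dL^{-6}$. The expected number of spoiled caps is at most $\delta N/d$. Call a target *exceptional* if it is of one of the following three kinds.

1. It lies in no $B_j$. By (9), the expected number of these is at most $(p_K+\delta)N$.
2. It has $0<D_{ij}\le2L^{-2}$ for some $j$. By (5) and (10), the expected number is at most $CNL^{-2}$.
3. It lies in a spoiled cap. By the Cauchy–Schwarz inequality, the expected number is at most $\big((\delta N/d)\sum_j2(N\mu_j)^2\big)^{1/2}\le\delta N$.

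By Markov's inequality, with probability at least $1-\frac12L^{-1/2}$ there are at most $CNL^{-3/2}$ exceptional targets. Assume that this event and the event of Lemma 5 both occur.

For each unspoiled $B_j$, apply Lemma 5 to $y_i=D_{ij}\mathbf 1[\ell_i=0]$. We obtain a vector $v_j$ with error at most $CL^{-5/2}\le L^{-2}$. The cap

$$\{z\in S^d:A_j(z)-\langle v_j,z\rangle>L^{-2}\}$$

contains no non-target point, and it contains every target with $D_{ij}>2L^{-2}$. These pure caps cover all targets that are not exceptional.

Applying Lemma 5 to indicator vectors shows that every set of at most $\max\{1,cd/L\}$ sample points is a cut set. Dividing the exceptional targets into such sets takes at most $1+CN/(d\sqrt L)$ further pure caps. By (6), with probability at least $1-\frac12L^{-1/2}-\delta$,

$$\Lambda\le\frac{NH(p)}b+1+\frac{CN}{d\sqrt L}\le\frac{2N}{d\log L}\Big(H(p)+C\frac{\log\log L}{\log L}\Big).\tag{11}$$

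### 5.5 Fixing the Class Sizes

Given $n$ and $m$, take $p=n/N$ and apply (11) to $N'=\lceil(1+1/L)N\rceil$ independently labeled points. The corresponding parameter $L'$ is at least $L$.

By Chernoff's bound, there are at least $n$ targets and $m$ non-targets, except with probability at most $2e^{-cN/L^2}\le\delta$. On this event, the first $n$ targets and the first $m$ non-targets are independent uniform samples. Deleting points of either class cannot increase $\Lambda$. Since $N'/N\le1+2/L$, the final bound in (11) holds for $\Lambda_{n,m}$ with a larger $C$. Together with Section 5.2, this proves Theorem 1. □

## 6 Extension to Arbitrary Densities

We now prove Theorem 2. The first part follows the usual method for subadditive Euclidean functionals [Yuk98].

**Local covers.** For an open cube $Q$, let $\Lambda(Q)$ be the least number of pure balls contained in $Q$ that cover $X\cap Q$. Call $x\in X\cap Q$ *exposed* if it lies in a pure ball of diameter $\mathrm{dist}(x,\partial Q)$, and let $e(Q)$ count the exposed points. Both quantities depend only on the data in $Q$, and both are at most $|X\cap Q|$.

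If $x$ lies in a pure ball not contained in $Q$, shrinking that ball toward $x$ shows that $x$ is exposed. So the balls of an optimal global cover that lie in $Q$ cover all unexposed targets in $Q$. For any grid of cubes whose boundaries miss the data, it follows that

$$\sum_Q(\Lambda(Q)-e(Q))_+\le\Lambda(X,Y)\le\sum_Q\Lambda(Q).\tag{12}$$

**The Poisson constant.** Let $\mathbb E_{s,t}$ refer to independent Poisson processes $X,Y$ of intensities $s,t\ge0$, and let $Q_T=(0,T)^d$. Tiling a large cube by smaller ones, and covering leftover targets singly, shows that

$$\lambda_d(s,t)=\lim_{T\to\infty}T^{-d}\,\mathbb E_{s,t}\Lambda(Q_T)$$

exists and equals the infimum over $T$. This Borel function is nondecreasing in each variable and is at most $s$. By scaling, it is homogeneous of degree one. Also $\lambda_d(s,0)=0$, because finitely many balls inside a cube cover all but an arbitrarily small fraction of it.

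For $t>0$, the probability that a given point lies in a pure ball of diameter $u$ tends to zero as $u\to\infty$. Hence $\mathbb E_{s,t}e(Q_T)=o(T^d)$. Together with $\lambda_d(s,0)=0$, this gives, for all $s,t\ge0$,

$$T^{-d}\,\mathbb E_{s,t}(\Lambda(Q_T)-e(Q_T))_+\to\lambda_d(s,t).\tag{13}$$

**Complete convergence.** Return to samples of sizes $n=\lfloor am\rfloor$ and $m$. Fix $T$ and $M$, use a grid of side $TN^{-1/d}$, and set

$$F^-(Q)=\min\{(\Lambda(Q)-e(Q))_+,M\},\qquad F^+(Q)=\min\{\Lambda(Q),M\}+(|X\cap Q|-M)_+.$$

By (12), $\sum_QF^-(Q)\le\Lambda_{n,m}\le\sum_QF^+(Q)$. Moving one observation changes either sum by at most $2M+2$. By the bounded differences inequality, each sum deviates from its mean by more than $\epsilon N$ with probability exponentially small in $N$.

Let $Q(z)$ be the grid cube containing $z$. By the Lebesgue differentiation theorem, for almost every $z$ the rescaled samples in $Q(z)$ converge in total variation to independent Poisson processes on $Q_T$ with intensities $pf(z)$ and $qg(z)$. The counts in $Q(z)$ have bounded second moments, so $\mathbb EF^\pm(Q(z))$ converges as well.

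Moreover, $T^{-d}\mathbb EF^\pm(Q(z))$ is at most the average of $f$ over $Q(z)$, and these averages converge to $f$ in $L^1$. Generalized dominated convergence gives

$$\frac1N\,\mathbb E\sum_QF^\pm(Q)=\int T^{-d}\,\mathbb EF^\pm(Q(z))\,dz\longrightarrow\int T^{-d}\,\mathbb E_{pf(z),qg(z)}F^\pm(Q_T)\,dz.$$

Let $M\to\infty$ and then $T\to\infty$. By (13) and domination by $f$, both limits tend to

$$\lambda=\int\lambda_d(pf(z),qg(z))\,dz.\tag{14}$$

Therefore $\sum_m\mathbb P[|\Lambda_{n,m}/N-\lambda|>\epsilon]<\infty$ for every $\epsilon>0$. This is complete convergence, and it implies the strong law.

**Identification of the constant.** Stereographic projection sends $\sigma$ to a density on $\mathbb R^d$. When both classes have this density, (14) equals $\lambda_d(p,q)$ by homogeneity.

Balls in $\mathbb R^d$ correspond exactly to caps whose closures miss the pole. The spherical and projected optima therefore differ by at most the number of targets in pure caps whose closures contain the pole. This number is $o(N)$ in probability, since the largest radius of a pure cap tends to zero. So for uniform data on $S^d$, we also have $\Lambda_{n,m}/N\to\lambda_d(p,q)$ in probability.

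For $N\ge de^d$ we have $L=d$. Theorem 1 now shows that $\frac12(d\log d)\,\lambda_d(p,q)\to H(p)$ as $d\to\infty$, for each $p\in(0,1)$. By homogeneity,

$$\tfrac12(d\log d)\,\lambda_d(s,t)\longrightarrow(s+t)\,H\Big(\frac s{s+t}\Big)\tag{15}$$

at every point of $[0,1]^2$. On the axes both sides are zero.

The functions on the left are nondecreasing in each variable, and their limit is continuous. Comparison on a fine finite grid shows that the convergence is uniform. Let $\varepsilon_d$ be the supremum of the error on $[0,1]^2$. By homogeneity, the error in (15) is at most $\varepsilon_d(s+t)$ for all $s,t\ge0$. Substituting into (14) completes the proof of Theorem 2. □

## 7 Discussion

For uniform data on a high-dimensional sphere, each ball of an optimal cover accounts on average for about $\frac d2\log L$ units of label entropy. For general densities, the limiting size of the cover approximately measures the entropy that remains after the observation is seen. The role of the dimension is visible by comparison with the line. There, for equal densities, $\Lambda_{n,m}$ counts runs of targets and $\Lambda_{n,m}/N\to pq$.

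The theorems concern balls with free centers, and they do not evaluate the limit for the constrained CCP. The error bound decays slowly, and we have no formula for $\lambda_d$ at any fixed $d\ge2$.

Two questions remain open. Our coupling does not supply an efficient algorithm, and we do not know whether the factor $\log L$ can be gained in time polynomial in $N$ and $d$. We also do not know the size of optimal covers that may misclassify a fixed fraction of the sample, for which a rate-distortion function is the natural candidate to replace the entropy.

## References

[BO22] G. Bonnet and E. O'Reilly. Facets of spherical random polytopes. *Math. Nachr.*, 295, 2022. arXiv:1908.04033.

[CC00] A. Cannon and L. Cowen. Approximation algorithms for the class cover problem. In *6th International Symposium on Artificial Intelligence and Mathematics*, 2000.

[CMK19] M. Csikós, N. Mustafa, and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *J. Mach. Learn. Res.*, 20, 2019. arXiv:1807.07924.

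[Cov65] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 14:326–334, 1965.

[CWX21] E. Ceyhan, J. Wierman, and P. Xiang. Law of large numbers for a two-dimensional class cover problem. *ESAIM Probab. Stat.*, 25:376–407, 2021.

[DW02] J. DeVinney and J. Wierman. A SLLN for a one-dimensional class cover problem. *Statist. Probab. Lett.*, 59:425–435, 2002.

[GG84] A. Garnaev and E. Gluskin. On widths of the Euclidean ball. *Dokl. Akad. Nauk SSSR*, 277:1048–1052, 1984.

[GG92] M. Griniasty and T. Grossman. Two-layer perceptrons at saturation. *Phys. Rev. A*, 45, 1992.

[Kas77] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41:334–351, 1977.

[Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 32:445–446, 1986.

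[Mil71] R. Miles. Isotropic random simplices. *Adv. Appl. Probab.*, 3:353–382, 1971.

[PDM01] C. Priebe, J. DeVinney, and D. Marchette. On the distribution of the domination number for random class cover catch digraphs. *Statist. Probab. Lett.*, 55:239–246, 2001.

[RMS10] R. Rubin, R. Monasson, and H. Sompolinsky. Theory of spike timing-based neural classifiers. *Phys. Rev. Lett.*, 105:218102, 2010.

[Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, chapter 5. Cambridge University Press, 2012.

[Wyn75] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 21:163–179, 1975.

[XW09] P. Xiang and J. Wierman. A CLT for a one-dimensional class cover problem. *Statist. Probab. Lett.*, 79:223–233, 2009.

[Yuk98] J. Yukich. *Probability Theory of Classical Euclidean Optimization Problems*. Lecture Notes in Mathematics 1675. Springer, 1998.
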